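# Sharp global error bounds for set-valued variational inequalities under residual growth and one-sided continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moreau–Yosida regularization of the regularized gap function of a solvable variational inequality in $R^n$ whose mapping is upper semicontinuous with nonempty compact convex values. Fan and Wang obtained a quadratic error bound when the mapping is strongly monotone with respect to the solution. We prove an explicit global error bound from a growth function for the normal-cone residual and a one-sided modulus of continuity of the mapping. For $n\ge2$ and every nonnegative concave modulus, the bound equals the worst case at every distance from the solution set. For hypomonotone mappings, a quadratic bound holds if and only if the residual grows at least linearly, and we find the best constant for $n\ge2$. We also give a necessary and sufficient condition for the quadratic bound that assumes no monotonicity. It contains the theorem of Fan and Wang, with the optimal constant and without their restriction on the parameter.

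*Keywords:* Set-valued variational inequality; Gap functions; Global error bounds; Metric subregularity; Hypomonotone mapping

## 1. Introduction

In all that follows, $K\subset R^n$ is nonempty, closed and convex, and $G:R^n\to2^{R^n}$ is upper semicontinuous with nonempty compact convex values. The problem under study is:

$$\text{Find } x^*\in K \text{ and } u^*\in G(x^*)\text{ such that }\langle u^*,y-x^*\rangle\ge0,\quad\forall y\in K.\tag{1.1}$$

Its solution set $S$ is assumed nonempty, and $d(x)$ denotes the distance from $x$ to $S$.

For single-valued $G$, the regularized gap function of [1,2] turns (1.1) into a constrained minimization problem. Yamashita and Fukushima [3] removed the constraint by a Moreau–Yosida regularization. Fan and Wang [4] carried this over to set-valued mappings through the functions

$$f(x;\alpha)=\inf_{u\in G(x)}\sup_{y\in K}\{\langle u,x-y\rangle-\alpha\|x-y\|^2\},\tag{1.2}$$

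$$\phi_f(x;\alpha,\lambda)=\inf_{z\in K}\{f(z;\alpha)+\lambda\|x-z\|^2\},\tag{1.3}$$

where $\alpha,\lambda>0$. Their main result [4, Theorem 4.1] assumes that $G$ is strongly monotone with respect to the solution $x^*$ with modulus $\mu$, and that $\alpha<\mu$. It states that

$$\tfrac12\min\{\mu-\alpha,\lambda\}\|x-x^*\|^2\le\phi_f(x;\alpha,\lambda)\le\lambda\|x-x^*\|^2,\quad\forall x\in R^n.\tag{1.4}$$

Later work on set-valued problems treats other gap functions and more general formats under hypotheses of strong monotonicity type, see [5–7]. Error bounds without monotonicity are known for single-valued mappings that are locally Lipschitz [8,9] or polynomial [10]. For Lipschitz mappings one can also pass through the natural residual, see [11, Chapters 6 and 10]. That route can fail for monotone set-valued mappings (Example 4.2). We know of no result giving the best error bound for $\phi_f$ when neither strong monotonicity nor Lipschitz continuity is available.

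We use two pieces of information. The first is a lower bound $\psi(d(z))$ for the distance from $0$ to $G(z)+N_K(z)$, where $N_K$ is the normal cone. The second is a one-sided modulus $\omega$, which limits how far $G$ is from being monotone. Both functions are continuous and vanish at $0$, and $\psi$ is nondecreasing. The results are as follows.

- Theorem 4.2 proves $\Phi(d(x))\le\phi_f(x;\alpha,\lambda)\le\lambda d(x)^2$ on $R^n$, for an explicit function $\Phi$ built from $\psi,\omega,\alpha,\lambda$. The solution need not be unique.
- Theorem 4.3 proves that $\Phi$ is exactly the worst case at every distance, provided that $n\ge2$, that $\omega$ is concave, and that $\psi(t)-\psi(s)\ge-\omega(t-s)$ for $s\le t$. The last condition is automatic when $\omega\ge0$. Theorems 4.2 and 4.3 together are the main result.
- For hypomonotone $G$, that is, $\omega(r)=\ell r$ with $\ell\ge0$, a quadratic bound holds if and only if one can take $\psi(t)=\mu t$ with $\mu>0$. In that case
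$$d(x)^2\le\Big(\frac1\lambda+\frac{4(\mu+\ell+\alpha)}{\mu^2}\Big)\phi_f(x;\alpha,\lambda),$$
and the constant is optimal for $n\ge2$ (Corollary 4.1). For $\psi(t)=\mu t$ and $\omega(r)=\ell r^\theta$ with $\ell>0$ and $0<\theta<1$, the best exponent of $\phi_f$ near $S$ drops from $1/2$ to $\theta/(1+\theta)$ when $n\ge2$ (Corollary 4.2).
- Theorem 4.1, which is elementary, characterizes the quadratic bound under the standing assumptions alone. It contains (1.4), with the optimal constant and for all $\alpha>0$.

Several ideas come from earlier work. Truncating a variational inequality to a ball goes back to Hartman and Stampacchia [12]. For monotone $G$, the estimate that we draw from the truncation is a form of the Brøndsted–Rockafellar property of enlargements [13]; see [14] for gap functions of monotone inclusions. Corollary 4.1 is analogous to the equivalence between quadratic growth of a convex function and metric subregularity of its subdifferential [15]. The passage of error bounds to Moreau envelopes is studied in [16]. Our extremal problems are built by adapting the extension method of Debrunner and Flor [17] and Minty [18].

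Section 2 collects definitions and auxiliary results. Section 3 establishes the properties of the gap functions that we need. Section 4 contains the error bounds and the proofs of their optimality.

## 2. Preliminaries

For $z\in K$, let $N_K(z)=\{\nu:\langle\nu,y-z\rangle\le0,\ \forall y\in K\}$, and define the residual

$$\rho(z)=\inf\{\|u+\nu\|:u\in G(z),\ \nu\in N_K(z)\}.$$

Then $z\in S$ if and only if $0\in G(z)+N_K(z)$. The set $S$ is closed, and $|d(x)-d(z)|\le\|x-z\|$. We write $P_K$ for the projection onto $K$.

From now on, $\psi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, $\omega:[0,\infty)\to R$ is continuous, and $\psi(0)=\omega(0)=0$.

**Definition 2.1.** (i) Problem (1.1) has *residual growth* $\psi$ if
$$\rho(z)\ge\psi(d(z)),\quad\forall z\in K.\tag{A1}$$

(ii) $G$ has the *one-sided modulus* $\omega$ on $K$ if
$$\langle u-v,z-p\rangle\ge-\|z-p\|\,\omega(\|z-p\|),\quad\forall z,p\in K,\ u\in G(z),\ v\in G(p).\tag{A2}$$
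If $\omega(r)=\ell r$ with $\ell\in R$, then $G$ is called *$\ell$-hypomonotone* on $K$.

(iii) $G$ is *strongly monotone with respect to* $x^*\in S$ with modulus $\mu>0$ if $\langle u,z-x^*\rangle\ge\mu\|z-x^*\|^2$ for all $z\in K$ and $u\in G(z)$.

**Remark 2.1.** (i) The case $\ell=0$ is monotonicity, and $\ell<0$ is strong monotonicity. The sum of a monotone mapping and a single-valued mapping with modulus of continuity $\omega$ satisfies (A2).

(ii) For $\psi(t)=\mu t$ with $\mu>0$, condition (A1) is global metric subregularity of $G+N_K$ for the value $0$.

(iii) Under Definition 2.1(iii), $\langle u+\nu,z-x^*\rangle\ge\mu\|z-x^*\|^2$ for all $u\in G(z)$ and $\nu\in N_K(z)$. Hence $S=\{x^*\}$, and (A1) holds with $\psi(t)=\mu t$.

We use the following standard results.

**Lemma 2.1** ([19]). *For every nonempty compact convex $Q\subset R^n$ there are $p\in Q$ and $v\in G(p)$ with $\langle v,y-p\rangle\ge0$ for all $y\in Q$.*

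**Lemma 2.2** ([20, Corollaries 23.8.1 and 37.3.2]). (i) *If the relative interiors of two convex sets $Q_1,Q_2$ meet, then $N_{Q_1\cap Q_2}=N_{Q_1}+N_{Q_2}$ on $Q_1\cap Q_2$.*

(ii) *Let $L$ be a finite continuous concave-convex function on a product of two nonempty closed convex sets, one of which is bounded. Then $\sup\inf L=\inf\sup L$.*

The next two lemmas are needed only for Theorem 4.3. In both, $\omega_0:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing with $\omega_0(0)=0$, and $\delta(s)=|s|\,\omega_0(|s|)$ for $s\in R$.

**Lemma 2.3.** *If $s_1,\dots,s_k\in R$, $\pi_i\ge0$ and $\sum_i\pi_i=1$, then*
$$\sum_{i,j}\pi_i\pi_j\,\delta(s_i-s_j)\le2\sum_i\pi_i\,\delta(s_i).$$

**Proof.** Only finitely many values of $\omega_0$ occur. We may therefore replace $\omega_0$ by its piecewise linear interpolant at $0$ and the arguments involved, continued as a constant. This interpolant is concave and nondecreasing, so it is a nonnegative combination of functions $\min\{r,\tau\}$ with $\tau>0$. By linearity and scaling, it suffices to treat $\delta(s)=\min\{s^2,|s|\}$.

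Put $\chi(s)=s$ for $|s|\le1$ and $\chi(s)=\frac12\operatorname{sgn}s$ for $|s|>1$. We claim that
$$\delta(s)+\delta(s')-\delta(s-s')\ge2\chi(s)\chi(s'),\quad\forall s,s'\in R.\tag{2.1}$$

If $|s|,|s'|\le1$, the left side is at least $s^2+s'^2-(s-s')^2=2ss'$.

If $|s|,|s'|>1$, it is at least $|s|+|s'|-|s-s'|$. This exceeds $2$ for equal signs and is $0$ for opposite signs, while the right side is $\frac12$ and $-\frac12$, respectively.

In the remaining case we may assume by symmetry that $s>1\ge|s'|$. The left side is then at least $s+s'^2-(s-s')\ge s'=2\chi(s)\chi(s')$.

Now take $s=s_i$ and $s'=s_j$ in (2.1), multiply by $\pi_i\pi_j$, and sum. The right side becomes $2(\sum_i\pi_i\chi(s_i))^2\ge0$, which proves the lemma. □

Call two elements $(q,a)$ and $(q',a')$ of $R^2\times R^2$ *compatible* if
$$\langle a-a',q-q'\rangle\ge-\delta(q_1-q_1'),\tag{2.2}$$
where $q_1$ is the first coordinate of $q$.

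**Lemma 2.4.** *Let $C\subset R^2$ be compact and convex, and let $A_0\subset R^2\times C$ be a nonempty set of pairwise compatible elements. Then there is an upper semicontinuous $G_0:R^2\to2^C$, with nonempty compact convex values, whose graph contains $A_0$ and consists of pairwise compatible elements.*

**Proof.** By Zorn's lemma, $A_0$ lies in a maximal set $A\subset R^2\times C$ of pairwise compatible elements. Let $G_0$ have graph $A$. By maximality, $G_0(q)$ is the set of $a\in C$ such that $(q,a)$ is compatible with every element of $A$. Thus the values are compact and convex, and the graph is closed. Since $C$ is compact, $G_0$ is upper semicontinuous.

It remains to show that $G_0(q)\ne\emptyset$. By compactness, it suffices to find $a\in C$ such that $(q,a)$ is compatible with finitely many given $(q^i,a^i)\in A$. Put $s_i=q^i_1-q_1$. For a probability vector $\pi$, let
$$L(a,\pi)=\sum_i\pi_i\big[\langle a-a^i,q-q^i\rangle+\delta(s_i)\big].$$
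By Lemma 2.2(ii), it is enough to find, for each $\pi$, some $a\in C$ with $L(a,\pi)\ge0$. Take $a=\sum_i\pi_ia^i$. Then (2.2) and Lemma 2.3 give
$$\sum_i\pi_i\langle a-a^i,q-q^i\rangle=\frac12\sum_{i,j}\pi_i\pi_j\langle a^i-a^j,q^i-q^j\rangle\ge-\frac12\sum_{i,j}\pi_i\pi_j\delta(s_i-s_j)\ge-\sum_i\pi_i\delta(s_i).$$
Hence $L(a,\pi)\ge0$. □

## 3. Gap functions

Let $g(z;u;\alpha)$ denote the supremum in (1.2) at $x=z$. It is attained at $P_K(z-u/(2\alpha))$ and is continuous in $u$. Hence the infimum in (1.2) is attained.

**Lemma 3.1.** *Let $z\in K$ and $\alpha>0$.*

(i) $0\le f(z;\alpha)\le\rho(z)^2/(4\alpha)$.

(ii) *There are $u\in G(z)$ and numbers $\varepsilon,w\ge0$ such that*
$$f(z;\alpha)=\varepsilon+\frac{w^2}{4\alpha}\quad\text{and}\quad\langle u,z-y\rangle\le\varepsilon+w\|z-y\|,\quad\forall y\in K.$$

**Proof.** (i) The choice $y=z$ gives nonnegativity. For $u\in G(z)$, $\nu\in N_K(z)$ and $y\in K$, we have
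$$\langle u,z-y\rangle\le\langle u+\nu,z-y\rangle\le\frac{\|u+\nu\|^2}{4\alpha}+\alpha\|z-y\|^2,$$
which gives the upper bound.

(ii) Choose $u\in G(z)$ with $f(z;\alpha)=g(z;u;\alpha)$. Put $y_0=P_K(z-u/(2\alpha))$ and $\xi=2\alpha(z-y_0)$. The projection inequality reads $\langle u-\xi,y_0-y\rangle\le0$ for $y\in K$. Therefore
$$\langle u-\xi,z-y\rangle\le\varepsilon:=\langle u-\xi,z-y_0\rangle,\quad\forall y\in K.$$
Taking $y=z$ shows that $\varepsilon\ge0$. With $w=\|\xi\|$, the required inequality follows, and
$$f(z;\alpha)=\langle u,z-y_0\rangle-\alpha\|z-y_0\|^2=\varepsilon+\alpha\|z-y_0\|^2=\varepsilon+\frac{w^2}{4\alpha}.\qquad\square$$

**Lemma 3.2.** *Let $\alpha,\lambda>0$ and $x\in R^n$.*

(i) $\phi_f(x;\alpha,\lambda)\le\lambda d(x)^2$. *If $x\in K$, then also $\phi_f(x;\alpha,\lambda)\le f(x;\alpha)$.*

(ii) *Suppose that $F:K\to[0,\infty]$ satisfies $F(z)\ge\Theta(d(z))$ on $K$, with $\Theta$ nondecreasing. Then*
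$$\inf_{z\in K}\{F(z)+\lambda\|x-z\|^2\}\ge\inf_{0\le t\le d(x)}\{\Theta(t)+\lambda(d(x)-t)^2\}.$$
*For $\Theta(t)=ct^2$ with $c>0$, the right side equals $\frac{c\lambda}{c+\lambda}d(x)^2$.*

**Proof.** (i) By Lemma 3.1(i), $f$ vanishes on $S$. Take $z\in S$, or $z=x$, in (1.3).

(ii) For $z\in K$, put $t=\min\{d(z),d(x)\}$. Then $F(z)\ge\Theta(t)$ and $\|x-z\|\ge d(x)-t\ge0$. In the quadratic case the minimum is attained at $t=\lambda d(x)/(c+\lambda)$. □

The following lemma supplies the test points for the gap function. It requires no monotonicity.

**Lemma 3.3.** *Let $z\in K$ and $0<r<d(z)$. There are $p\in K$ and $v\in G(p)$ such that*
$$\|z-p\|=r\quad\text{and}\quad\langle v,z-p\rangle\ge r\rho(p).$$

**Proof.** Let $B$ be the closed ball with center $z$ and radius $r$. By Lemma 2.1, there are $p\in K\cap B$ and $v\in G(p)$ with $-v\in N_{K\cap B}(p)$. Since $z\in K$, the interior of $B$ meets the relative interior of $K$. By Lemma 2.2(i), there are $\nu\in N_K(p)$ and $\tau\ge0$ with
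$$v+\nu=\tau(z-p),$$
where $\tau=0$ if $\|z-p\|<r$. As $d(p)\ge d(z)-r>0$, the point $p$ is not a solution. Hence $\tau>0$ and $\|z-p\|=r$. It follows that $\rho(p)\le\tau r$ and
$$\langle v,z-p\rangle=\tau r^2-\langle\nu,z-p\rangle\ge\tau r^2\ge r\rho(p).\qquad\square$$

## 4. Global error bounds

We begin with the criterion that contains (1.4). For $\mu,\alpha>0$, put
$$c_0=\max_{0\le s\le1}\{\mu s-\alpha s^2\}=\begin{cases}\mu-\alpha,&\alpha\le\mu/2,\\ \mu^2/(4\alpha),&\alpha\ge\mu/2.\end{cases}$$

**Theorem 4.1.** *Consider the following condition, where $\mu>0$: for all $z\in K$ and $u\in G(z)$, there is $y\in K$ with*
$$\|z-y\|\le d(z)\quad\text{and}\quad\langle u,z-y\rangle\ge\mu\,d(z)^2.\tag{4.1}$$

(i) *If this condition holds, then for all $\alpha,\lambda>0$,*
$$\frac{c_0\lambda}{c_0+\lambda}\,d(x)^2\le\phi_f(x;\alpha,\lambda)\le\lambda d(x)^2,\quad\forall x\in R^n.\tag{4.2}$$
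*Neither constant can be improved.*

(ii) *If $\phi_f(\cdot;\alpha,\lambda)\ge c'd(\cdot)^2$ on $R^n$ for some $\alpha,\lambda,c'>0$, then the condition holds with $\mu=\min\{c',2\sqrt{\alpha c'}\}$.*

**Proof.** (i) Given $z$ and $u$, test $g(z;u;\alpha)$ at the points $z+s(y-z)$, $0\le s\le1$. This gives $f(z;\alpha)\ge c_0d(z)^2$, and Lemma 3.2 yields (4.2).

For $K=[0,\infty)$ and $G(x)=\mu x$, the condition holds with $y=0$, and $f(z;\alpha)=c_0z^2$ on $K$. The left inequality in (4.2) is then an equality for $x\ge0$, and the right one for $x\le0$.

(ii) Let $z\in K$ and $u\in G(z)$. By Lemma 3.2(i), $g(z;u;\alpha)\ge c'd(z)^2$. Hence some $y_0\in K$ satisfies
$$\langle u,z-y_0\rangle\ge c'd(z)^2+\alpha r^2,\quad\text{where } r=\|z-y_0\|.$$
If $r\le d(z)$, take $y=y_0$. Otherwise take $y=z+(d(z)/r)(y_0-z)$, and use $c'd(z)^2+\alpha r^2\ge2\sqrt{\alpha c'}\,d(z)r$. □

**Remark 4.1.** Under the hypothesis of (1.4), condition (4.1) holds with $y=x^*$. For $\alpha<\mu$ we have $c_0\ge\mu-\alpha$, so $\frac{c_0\lambda}{c_0+\lambda}\ge\frac12\min\{\mu-\alpha,\lambda\}$. This inequality is strict unless $\alpha\le\mu/2$ and $\lambda=\mu-\alpha$.

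We now turn to the main result. For $t,D\ge0$, define
$$\Theta(t)=\inf_{w\ge0}\Big\{\frac{w^2}{4\alpha}+\max_{0\le r\le t}r\,[\psi(t-r)-\omega(r)-w]\Big\},\tag{4.3}$$
$$\Phi(D)=\inf_{0\le t\le D}\{\Theta(t)+\lambda(D-t)^2\}.\tag{4.4}$$
The function $\Theta$ is nonnegative and nondecreasing, and $\Theta(0)=0$. Using $w^2/(4\alpha)-wr\ge-\alpha r^2$ in (4.3), and splitting (4.4) at $t=D/2$, we get
$$\Theta(t)\ge\max_{0\le r\le t}r\,[\psi(t-r)-\omega(r)-\alpha r],\qquad\Phi(D)\ge\min\{\Theta(D/2),\lambda D^2/4\}.\tag{4.5}$$

**Theorem 4.2.** *Suppose that (A1) and (A2) hold, and let $\alpha,\lambda>0$. Then $f(z;\alpha)\ge\Theta(d(z))$ for all $z\in K$, and*
$$\Phi(d(x))\le\phi_f(x;\alpha,\lambda)\le\lambda d(x)^2,\quad\forall x\in R^n.\tag{4.6}$$
*If $\psi$ is positive on $(0,\infty)$, then so are $\Theta$ and $\Phi$.*

**Proof.** Let $z\in K$ and $t=d(z)$. The first assertion is trivial for $t=0$, so let $t>0$. Take $u,\varepsilon,w$ from Lemma 3.1(ii). For $0<r<t$, take $p,v$ from Lemma 3.3. Since $d(p)\ge t-r$, conditions (A2) and (A1) give
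$$\varepsilon+wr\ge\langle u,z-p\rangle\ge\langle v,z-p\rangle-r\omega(r)\ge r\,[\psi(t-r)-\omega(r)].$$
By continuity, $\varepsilon\ge r[\psi(t-r)-\omega(r)-w]$ for all $r\in[0,t]$. Therefore
$$f(z;\alpha)=\frac{w^2}{4\alpha}+\varepsilon\ge\Theta(t).$$
Lemma 3.2 now gives (4.6). Positivity follows from (4.5) by taking $r>0$ small. □

The next theorem shows that nothing is lost in this argument.

**Theorem 4.3.** *Let $n\ge2$ and $\alpha,\lambda>0$. Suppose that $\omega$ is concave and that*
$$\psi(s')-\psi(s)\ge-\omega(s'-s),\quad0\le s\le s',\tag{4.7}$$
*which is automatic if $\omega\ge0$. Then, for all $t,D>0$,*
$$\Theta(t)=\inf\{f(z;\alpha):z\in K,\ d(z)\ge t\},\qquad\Phi(D)=\inf\{\phi_f(x;\alpha,\lambda):d(x)=D\}.$$
*Here the infima run over all problems (1.1) in $R^n$ that satisfy (A1) and (A2), and over the indicated points. They are unchanged if $K$ is required to be compact and $S$ a singleton.*

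**Proof.** By Theorem 4.2, the infima are at least $\Theta(t)$ and $\Phi(D)$. For the reverse inequalities we may take $n=2$, since a planar problem embeds in $R^n$ as $K\times\{0\}$ with the mapping $G(x_1,x_2)\times\{0\}$.

Fix $t>0$, $w\ge0$ and $\gamma\in(0,1)$, and put
$$\varepsilon=\max_{0\le r\le t}r\,[\psi(t-r)-\omega(r)-w]\ge0.\tag{4.8}$$

*Step 1: choice of constants.* Since $\omega$ is concave, there is $\sigma\ge0$ such that $\omega(r)+\sigma r$ is nondecreasing on $[0,t+1]$. Let $\omega_0$ equal this function on $[0,t+1]$ and be constant afterwards. Then $\omega_0$ is as in Lemmas 2.3 and 2.4, and
$$\delta(r)=r\omega(r)+\sigma r^2,\quad0\le r\le t+1.$$
Choose $r_0\in(0,1)$ such that $|\omega|\le\gamma/4$ on $[0,r_0]$ and
$$\psi(s')-\psi(s)\le\gamma/4\quad\text{whenever }0\le s\le s'\le t+1,\ s'-s\le2r_0.\tag{4.9}$$
Put $M=\psi(t+1)$, and choose $0<\eta\le\min\{r_0,\gamma\}$ with $M\eta\le\gamma r_0/4$. Let
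$$K=[0,t]\times[0,\eta],\qquad z=(t,\eta).$$
The diameter of $K$ is at most $t+1$.

*Step 2: construction of $G$.* Let $A_0$ consist of the elements
$$e_s=\big((s,0),(\psi(s)-\sigma s,0)\big),\quad0\le s\le t,\qquad\text{and}\qquad e=\big(z,(w-\sigma t,\varepsilon/\eta)\big).$$
By (4.7), any two elements $e_s$ are compatible. For $e$ and $e_{t-r}$, where $0\le r\le t$, the left side of (2.2) equals
$$\varepsilon-r[\psi(t-r)-w]-\sigma r^2,$$
which is at least $-\delta(r)$ by (4.8). We can therefore apply Lemma 2.4 with a rectangle $C\subset R\times[0,\infty)$ such that $A_0\subset R^2\times C$. With the resulting mapping $G_0$, define
$$G(q)=G_0(q)+\sigma q+(\gamma,\gamma).$$
This mapping is upper semicontinuous with nonempty compact convex values. Let $q,q'\in K$, $u\in G(q)$, $u'\in G(q')$ and $r=\|q-q'\|$. As $\delta$ is even and nondecreasing on $[0,\infty)$,
$$\langle u-u',q-q'\rangle\ge-\delta(r)+\sigma r^2=-r\omega(r).$$
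Thus (A2) holds.

*Step 3: the residual.* Since $(\gamma,\gamma)\in G(0)$, the origin is a solution. We claim that
$$\rho(q)\ge\psi(\|q\|)+\gamma/4,\quad\forall q\in K\setminus\{0\}.\tag{4.10}$$
This implies both $S=\{0\}$ and (A1).

Let $q\in K\setminus\{0\}$, $(a,b)\in G_0(q)$ and $\nu\in N_K(q)$, and put
$$\xi=(a,b)+\sigma q+(\gamma,\gamma)+\nu.$$
We have $b\ge0$, and $\nu_i\ge0$ whenever $q_i>0$. Hence
$$\xi_2\ge b+\gamma\quad\text{if }q_2>0.\tag{4.11}$$
For $0<r\le q_1$, compatibility of $(q,(a,b))$ with $e_{q_1-r}$ means that
$$r\,[a-\psi(q_1-r)+\sigma(q_1-r)]+bq_2\ge-r\omega(r)-\sigma r^2.$$
Consequently,
$$\xi_1\ge\psi(q_1-r)-\omega(r)-\frac{bq_2}{r}+\gamma,\quad0<r\le q_1.\tag{4.12}$$
There are four cases.

(a) $q_2=0$. Then $\|q\|=q_1>0$. With $r=\min\{q_1,r_0\}$, (4.12) and (4.9) give $\xi_1\ge\psi(\|q\|)+\gamma/2$.

(b) $q_2>0$ and $q_1\le r_0$. Then $\|q\|\le2r_0$, so $\psi(\|q\|)\le\gamma/4$ by (4.9). By (4.11), $\xi_2\ge\gamma$.

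(c) $q_2>0$ and $b\ge M$. By (4.11), $\xi_2\ge M+\gamma\ge\psi(\|q\|)+\gamma$.

(d) $q_2>0$, $q_1>r_0$ and $b<M$. With $r=r_0$, (4.12) gives $\xi_1\ge\psi(q_1-r_0)+\gamma/2$. Since $0\le\|q\|-(q_1-r_0)\le2r_0$, (4.9) yields $\xi_1\ge\psi(\|q\|)+\gamma/4$.

In each case $\|\xi\|\ge\psi(\|q\|)+\gamma/4$, which proves (4.10).

*Step 4: the gap functions.* The set $G(z)$ contains $u=(w+\gamma,\ \varepsilon/\eta+\sigma\eta+\gamma)$. For $y\in K$,
$$\langle u,z-y\rangle-\alpha\|z-y\|^2\le(w+\gamma)(t-y_1)-\alpha(t-y_1)^2+u_2\eta.$$
Therefore
$$f(z;\alpha)\le\frac{(w+\gamma)^2}{4\alpha}+\varepsilon+\sigma\eta^2+\gamma\eta.\tag{4.13}$$
Here $d(z)\ge t$, $\eta\le\gamma$, and $\sigma$ does not depend on $\gamma$. Letting $\gamma\to0$ and then minimizing over $w$ proves the formula for $\Theta(t)$.

Now let $0<t\le D$ and $x=(D,0)$. Then $d(x)=D$ and
$$\phi_f(x;\alpha,\lambda)\le f(z;\alpha)+\lambda(D-t)^2+\lambda\eta^2.$$
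By (4.13), the second infimum is at most $\Theta(t)+\lambda(D-t)^2$. This also holds for $t=0$, as the problem $K=\{0\}$, $G=0$ shows. Minimizing over $t\in[0,D]$ proves the formula for $\Phi(D)$. □

The problems constructed above depend on the distance and on the accuracy. Theorem 4.3 makes no assertion for $n=1$ or for nonconcave $\omega$.

We next evaluate $\Phi$ for linear moduli. For $\mu>0$ and $\ell\ge-\mu$, put
$$c=\max_{0\le s\le1}\{\mu s-(\mu+\ell+\alpha)s^2\}=\begin{cases}\dfrac{\mu^2}{4(\mu+\ell+\alpha)},&\mu+2\ell+2\alpha\ge0,\\[2mm]-\ell-\alpha,&\text{otherwise.}\end{cases}$$

**Corollary 4.1.** *Let $G$ be $\ell$-hypomonotone on $K$. The following are equivalent:*

(a) *there is $\mu>0$ with $\rho(z)\ge\mu d(z)$ for all $z\in K$;*

(b) *for some $\alpha,\lambda>0$, there is $c'>0$ with $\phi_f(\cdot;\alpha,\lambda)\ge c'd(\cdot)^2$ on $R^n$;*

(c) *for all $\alpha,\lambda>0$, there is such a $c'$.*

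*If (a) holds and $\ell\ge-\mu$, then for all $z\in K$ and $x\in R^n$,*
$$f(z;\alpha)\ge c\,d(z)^2,\qquad\frac{c\lambda}{c+\lambda}\,d(x)^2\le\phi_f(x;\alpha,\lambda)\le\lambda d(x)^2.\tag{4.14}$$
*For $n\ge2$ and all such $\mu,\ell,\alpha,\lambda$, both lower constants are best possible.*

**Proof.** Take $\psi(t)=\mu t$ and $\omega(r)=\ell r$ with $\ell\ge-\mu$. Then (4.7) holds. The function
$$\frac{w^2}{4\alpha}+\mu tr-(\mu+\ell)r^2-wr$$
is convex in $w$ and concave in $r$. By Lemma 2.2(ii),
$$\Theta(t)=\max_{0\le r\le t}\{\mu tr-(\mu+\ell+\alpha)r^2\}=ct^2,$$
so $\Phi(D)=\frac{c\lambda}{c+\lambda}D^2$. Theorems 4.2 and 4.3 give (4.14) and its optimality.

Since $\ell$ can be replaced by $\max\{\ell,0\}$, (a) implies (c). Clearly (c) implies (b). If (b) holds, Lemmas 3.1(i) and 3.2(i) give $c'd(z)^2\le\rho(z)^2/(4\alpha)$ on $K$, which is (a). □

For $\ell\ge0$, the optimality of the constants can already be seen with linear mappings.

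**Example 4.1.** Let $\ell\ge0$, $k=\sqrt{\mu+\ell}$, $N>\sqrt\ell$ and $K=R\times[0,\infty)$. Put
$$G(y)=A_Ny,\qquad A_N=\begin{pmatrix}\mu&-2kN\\0&N^2-\ell\end{pmatrix}.$$
Then $\langle A_Ny,y\rangle+\ell\|y\|^2=(ky_1-Ny_2)^2$, so $G$ is $\ell$-hypomonotone. We have $\rho(y)=\|A_Ny\|$ for $y_2>0$ and $\rho(y)=\mu|y_1|$ for $y_2=0$. Thus $S=\{0\}$, and (a) holds with $\mu_N=\|A_N^{-1}\|^{-1}\le\mu$. Moreover, $\mu_N\to\mu$ as $N\to\infty$.

Let $s=\mu k^2/(k^2+\alpha)$ and $z=(1,s/(2kN))$. Then $d(z)\ge1$ and
$$f(z;\alpha)\le\frac{(\mu-s)^2}{4\alpha}+\frac{s^2}{4k^2}=c.$$
At $x=(1+c/\lambda,0)$, this gives $\phi_f(x;\alpha,\lambda)\le\frac{c\lambda}{c+\lambda}d(x)^2+\lambda z_2^2$, and $z_2\to0$ as $N\to\infty$.

The next problem is covered by Corollary 4.1, but neither by (1.4) nor by an argument through the natural residual.

**Example 4.2.** Let $j(y_1,y_2)=\max\{y_1^2/2,y_2\}$, and put
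$$K=[-1,1]\times[0,1]\times R^3,\qquad G(y)=\partial j(y_1,y_2)\times\{(-y_4,y_3,0)\}.$$
The mapping $G$ is monotone. On the rectangle, $j\ge(y_1^2+y_2^2)/4$. Hence the subgradient inequality, applied to the first two coordinates, gives $\rho(y)\ge\frac14\|(y_1,y_2,y_3,y_4)\|$. Thus $S$ is the $y_5$-axis, and (4.14) holds with $\mu=1/4$ and $\ell=0$.

The hypothesis of (1.4) fails, since $S$ is not a singleton. At $z=(s,s^2,0,0,0)$ with $0<s<1$, the only element of $G(z)$ is $u=(0,1,0,0,0)$. The natural residual $\|z-P_K(z-u/(2\alpha))\|$ is at most $s^2$, whereas $d(z)\ge s$. So it gives no linear bound for $d$.

For power moduli, Theorems 4.2 and 4.3 determine the best exponents.

**Corollary 4.2.** *Let $\psi(t)=\mu t^m$ and $\omega(r)=\ell r^\theta$, where $\mu,\ell,m>0$ and $0<\theta\le1$. Put $E(D)=\min\{D^2,D^{2m},D^{m+m/\theta}\}$. There are $C_1,C_2>0$, depending only on $\mu,\ell,m,\theta,\alpha,\lambda$, such that*
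$$C_1E(D)\le\Phi(D)\le C_2E(D),\quad\forall D\ge0.$$
*Thus (A1) and (A2) imply $\phi_f(x;\alpha,\lambda)\ge C_1E(d(x))$ on $R^n$. For $n\ge2$, this is optimal up to the constant factor.*

**Proof.** Choose $\kappa\in(0,1/2]$ with $\alpha\kappa+\ell\kappa^\theta\le2^{-m-1}\mu$. Taking $r=\kappa\min\{t,t^m,t^{m/\theta}\}$ in (4.5) gives
$$\Theta(t)\ge2^{-m-1}\mu\kappa\min\{t^{m+1},t^{2m},t^{m+m/\theta}\}\ge2^{-m-1}\mu\kappa\,E(t),$$
because $t^{m+1}$ is the geometric mean of $t^2$ and $t^{2m}$. The second inequality in (4.5) then yields $C_1$.

In the other direction, $\Phi(D)\le\min\{\lambda D^2,\Theta(D)\}$. The choices $w=\mu D^m$ and $w=0$ in (4.3) give, respectively,
$$\Theta(D)\le\frac{\mu^2D^{2m}}{4\alpha}\quad\text{and}\quad\Theta(D)\le\mu D^m\Big(\frac{\mu D^m}{\ell}\Big)^{1/\theta}.$$
This yields $C_2$. The last two assertions follow from Theorems 4.2 and 4.3. □

For $m=1$, the corollary says that $d(x)$ is at most a constant multiple of $\phi_f(x;\alpha,\lambda)^{\theta/(1+\theta)}$ when $d(x)\le1$. A single problem shows that this exponent cannot be raised.

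**Example 4.3.** Let $0<\theta<1$, $K=R\times[0,1]$ and $G(y)=(y_1-|y_2|^\theta,\ |y_2|^\theta)$. Then (A2) holds with $\omega(r)=r^\theta$. For $y\in K$ with $y_2>0$, we have $\rho(y)=\|G(y)\|$ and
$$\|y\|\le|y_1-y_2^\theta|+2y_2^\theta\le\sqrt5\,\rho(y).$$
For $y_2=0$, we have $\rho(y)=\|y\|$. So $S=\{0\}$ and the residual grows linearly. At $z=(s^\theta,s)$ with $0<s<1$, however, $G(z)=(0,s^\theta)$ and
$$\phi_f(z;\alpha,\lambda)\le f(z;\alpha)\le s^{1+\theta}\le d(z)^{1+1/\theta}.$$
In particular, Corollary 4.1 becomes false if hypomonotonicity is weakened to a one-sided Hölder condition of any order $\theta<1$.

Finally, Lemma 3.3 also applies to the dual functions of [3,4], defined for $\beta\ge0$ by
$$h(z;\beta)=\sup_{y\in K,\,v\in G(y)}\{\langle v,z-y\rangle+\beta\|z-y\|^2\},\qquad\phi_h(x;\beta,\lambda)=\inf_{z\in K}\{h(z;\beta)+\lambda\|x-z\|^2\}.$$

**Theorem 4.4.** *Suppose that $\rho(z)\ge\mu d(z)$ on $K$, with $\mu>0$. Let $0\le\beta\le\mu$ and $\lambda>0$. Put $c_h=\mu^2/(4(\mu-\beta))$ if $\beta\le\mu/2$, and $c_h=\beta$ otherwise. Then*
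$$\phi_h(x;\beta,\lambda)\ge\frac{c_h\lambda}{c_h+\lambda}\,d(x)^2,\quad\forall x\in R^n,$$
*and the constant is best possible.*

**Proof.** The function $h(\cdot;\beta)$ is nonnegative on $K$. For $z\in K$ and $0<r<d(z)$, Lemma 3.3 gives
$$h(z;\beta)\ge\mu r(d(z)-r)+\beta r^2.$$
The supremum over $r$ is $c_hd(z)^2$, so Lemma 3.2(ii) applies. For $K=[0,\infty)$ and $G(x)=\mu x$, we have $h(z;\beta)=c_hz^2$ on $K$, and equality holds for all $x\ge0$. □

By Remark 2.1(iii), Theorem 4.4 contains the lower bound $\frac12\min\{\beta,\lambda\}\|x-x^*\|^2$ of [4, Theorem 4.2], and it also covers $\beta=0$. The upper bound $\phi_h(x;\beta,\lambda)\le\lambda d(x)^2$ holds whenever $h(\cdot;\beta)$ vanishes on $S$, as it does under the hypotheses of that theorem.
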